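# Tight bounds for maximum ℓ₁-margin classifiers beyond isotropic features

Claude

*Autonomous unpublished manuscript*

**Abstract.** With isotropic Gaussian features and noisy labels, the maximum $\ell_1$-margin classifier is known to have prediction error $(1+o(1))\sqrt{\kappa_\sigma/\log(d/n)}$, where $\kappa_\sigma$ depends only on the noise. Euclidean interpolators gain greatly from a suitable feature covariance, so one might hope to accelerate this slow rate in the same way. We show that this is impossible. For every positive definite covariance $\Sigma$ and every ground truth, the error is at least the isotropic one, including its leading constant. We then determine how much correlation the isotropic rate survives. For standardized features it persists whenever $\|\Sigma\|_{\rm op}\le(d/n)^{1/2-\epsilon}$. Conversely, we construct features with $\|\Sigma\|_{\rm op}\le(d/n)^{1/2+\epsilon}$ for which the error does not vanish, even for a 1-sparse ground truth. The lower bound rests on a sharp inequality between the variance and the degrees of freedom of a Gaussian vector projected onto an arbitrary polytope.

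## 1 Introduction

Boosting with small steps on separable data approaches the maximum $\ell_1$-margin [Tel13]. When the dimension $d$ far exceeds the sample size $n$, the resulting classifier fits every label, including the wrong ones. Stojanovic, Donhauser and Yang [SDY22] proved that it nevertheless learns. For isotropic Gaussian features, a sparse ground truth and a constant fraction of randomly corrupted labels, its prediction error is

$$(1+o(1))\sqrt{\frac{\kappa_\sigma}{\log(d/n)}}. \tag{1}$$

Their proof uses order statistics of independent Gaussian variables, and they leave non-isotropic features open. This paper determines how far (1) can be improved (Problem 1) and extended (Problem 2) when the features have a general covariance $\Sigma$.

**Problem 1: faster rates.** For the $\ell_2$-norm, isotropic features are an unfavorable case. Benign overfitting appears when a few strong directions carry the signal and many weak ones absorb the noise [BLLT20, Sha22]. This suggests the following question.

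> *(Q1): Does some covariance make the maximum $\ell_1$-margin classifier more accurate than (1)?*

Section 3.1 gives a negative answer. No covariance improves even the constant, including covariances chosen with knowledge of the ground truth (Theorem 1).

**Problem 2: correlated features.** The features used in boosting are rarely independent. A natural guess is that standardized features behave like independent ones as long as their effective rank $d/\|\Sigma\|_{\rm op}$ is much larger than $n$.

> *(Q2): How large can $\|\Sigma\|_{\rm op}$ be before benign overfitting can fail?*

Section 3.2 shows that this guess is wrong. The threshold lies at $\sqrt{d/n}$, far below $d/n$ (Theorems 2 and 3).

## 2 Setting

We use the model of [SDY22] with a general positive definite covariance. The features are i.i.d. $x_i\sim\mathcal N(0,\Sigma)$ in $\mathbb R^d$, and the ground truth satisfies $\langle w^*,\Sigma w^*\rangle=1$. The labels are $y_i=\xi_i\operatorname{sgn}\langle x_i,w^*\rangle$. Given the features, the corruptions $\xi_i\in\{\pm1\}$ are independent with law $\mathbb P_\sigma(\cdot\,;\langle x_i,w^*\rangle)$.

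Let $Z,Z'$ be independent standard normal variables, let $\xi\sim\mathbb P_\sigma(\cdot\,;Z)$, and put $M=\xi|Z|$. Define

$$f(\nu,\eta)=\mathbb E(1-\nu M-\eta Z')_+^2,\qquad F=\sqrt f,\qquad q(\nu,\eta)=\mathbb P(\nu M+\eta Z'<1).$$

**Assumption 1 (Noise model).** The law $\mathbb P_\sigma$ is fixed, and $f(\cdot,0)$ attains its minimum at some $\bar\nu>0$.

This condition comes from [DRSY22, SDY22]. It covers logistic labels, probit labels, and random flips with probability in $(0,1/2)$. Write $\bar F$ and $\bar q$ for the values of $F$ and $q$ at $(\bar\nu,0)$. The constant in (1) is

$$\kappa_\sigma=\frac{\bar F^2}{\pi^2\,\bar q\,\bar\nu^2}.$$

The maximum $\ell_1$-margin classifier is

$$\hat w\in\arg\min_w\|w\|_1\quad\text{s.t.}\quad y_i\langle x_i,w\rangle\ge1\ \text{ for all } i.$$

Its prediction error is the probability that it disagrees with $w^*$ on a fresh input:

$$\mathcal R(\hat w)=\frac1\pi\arccos\frac{\langle\hat w,\Sigma w^*\rangle}{\langle\hat w,\Sigma\hat w\rangle^{1/2}}.$$

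Throughout the paper,

$$n\to\infty,\qquad d/n\to\infty,\qquad d\le\exp(n^{1/5}),\qquad L:=\log(d/n),$$

and "w.h.p." means with probability tending to one.

**Remark 1.** Both $\Sigma$ and $w^*$ may vary arbitrarily with $n$, so the bounds are uniform in them. If $\hat w$ is not unique, the bounds hold for all solutions simultaneously.

## 3 Main Results

All results concern the model of Section 2 under Assumption 1.

### 3.1 Main result for arbitrary covariances

**Theorem 1 (Isotropic features are optimal).** Let $\Sigma$ be any positive definite matrix and $w^*$ any normalized ground truth. For every fixed $\zeta>0$, w.h.p.

$$\mathcal R(\hat w)\ \ge\ (1-\zeta)\sqrt{\frac{\kappa_\sigma}{\log(d/n)}}.$$

The proof is in Appendix B.

**Tightness.** The constant is attained for $\Sigma=I$ by (1), and for many correlated designs by Theorem 2(ii) below.

**Preprocessing cannot help.** A fixed invertible linear transformation of the features only changes $\Sigma$ and $w^*$. Theorem 1 therefore covers every weighted $\ell_1$-norm in every basis. Even an oracle that amplifies the relevant features cannot beat (1).

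### 3.2 Main results for standardized features

**Theorem 2 (Benign overfitting below the threshold).** Assume $\Sigma_{jj}=1$ for all $j$ and $\|w^*\|_1^2=o(n/L^3)$.

(i) Fix $\epsilon\in(0,1/2)$. If $\|\Sigma\|_{\rm op}\le(d/n)^{1/2-\epsilon}$ and $L/\log\log n\to\infty$, then w.h.p.
$$\mathcal R(\hat w)\le \frac{C}{\sqrt{\log(d/n)}},$$
where $C$ depends only on $\epsilon$ and $\mathbb P_\sigma$.

(ii) Fix $\delta\in(0,1/2]$. If $\|\Sigma\|_{\rm op}\le(d/n)^{\delta/3}$ and $|\Sigma_{ij}|\le1-\delta$ for $i\ne j$, then $\sqrt{\log(d/n)}\,\mathcal R(\hat w)\to\sqrt{\kappa_\sigma}$ in probability.

**Theorem 3 (Failure above the threshold).** Fix $\epsilon\in(0,1/2)$. For all large $n$ there is a covariance with unit diagonal and

$$\tfrac{\epsilon^2}{8}\,I\ \preceq\ \Sigma\ \preceq\ (d/n)^{1/2+\epsilon}\,I$$

such that, for $w^*=e_1$, w.h.p. $\mathcal R(\hat w)\ge c$. Here $c>0$ depends only on $\epsilon$ and $\mathbb P_\sigma$.

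The proofs are in Appendices C and D.

**A critical group size.** Suppose the features form independent groups of size at most $k$, with arbitrary correlations inside each group. Then $\|\Sigma\|_{\rm op}\le k$. Under the other conditions of Theorem 2(i), the error has exact order $L^{-1/2}$ when $k\le(d/n)^{1/2-\epsilon}$. The example in Theorem 3 has this group structure with $k\le(d/n)^{1/2+\epsilon}$. Its one relevant feature is independent of all the others, so the failure is caused entirely by correlations among irrelevant features.

**Standard designs.** Theorem 2(ii) extends (1), with the same constant, to designs such as $\Sigma_{ij}=r^{|i-j|}$ for any fixed $|r|<1$.

### 3.3 Discussion of the assumptions

**Ground truth and scaling.** Theorem 1 needs neither sparsity nor a spectral condition. Theorem 2 standardizes the features because the classifier is sensitive to their individual scales. The condition $L/\log\log n\to\infty$ holds whenever $d\ge n^{1+c}$ for a fixed $c>0$.

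**Scope.** Unlike [SDY22], we do not quantify the $o(1)$ terms or the failure probabilities. We treat Gaussian features and a fixed positive noise level only.

### 3.4 Comparison with bounds relying on sparsity of the solution

Lower bounds for sparse interpolators in regression [MVSS20, CL22] use the fact that few features can absorb only a limited amount of noise. In our analysis this counting argument gives half of the squared error in (1). It cannot give more, because it allows all selected features to receive the same weight. The other half comes from the unequal weights of the $\ell_1$ solution. The main work in Theorem 1 is to show that no covariance can remove this second contribution.

## 4 Proof overview

As in [KZSS21, WDY22, SDY22], we first find an $\ell_1$-ball that contains an interpolator and then control all interpolators in that ball.

**Notation.** Factor $\Sigma=V^\top V$, where $V$ has columns $v_1,\dots,v_d$. We take $V=\Sigma^{1/2}$ except in Appendix D. Put

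$$u=Vw^*,\qquad K=\operatorname{conv}\{\pm v_j\},\qquad \hat\theta=V\hat w,\qquad \|Vw\|_K=\|w\|_1.$$

The norm $\|\cdot\|$ is Euclidean. For a vector $\theta$, write $\nu(\theta)=\langle\theta,u\rangle$, $\theta_\perp=\theta-\nu(\theta)u$, $\eta(\theta)=\|\theta_\perp\|$ and $F(\theta)=F(\nu(\theta),\eta(\theta))$. Then $\pi\mathcal R(\hat w)$ is the polar angle of $(\hat\nu,\hat\eta)=(\nu(\hat\theta),\eta(\hat\theta))$.

The margin constraints can be written as

$$\nu(\theta)\,\mathbf M+G\theta_\perp\ge\mathbf 1,$$

where $\mathbf M$ consists of $n$ independent copies of $M$ and $G$ is an independent standard Gaussian matrix. We call any such $\theta$ an *interpolator*. The interpolators form a convex set.

We write $h$ for a standard Gaussian vector and $\Pi_Q$ for the Euclidean projection onto $Q$. Constants $c,C$ may depend on $\mathbb P_\sigma,\epsilon,\delta$, but not on $n,d,\Sigma,w^*$.

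### 4.1 Preliminary step 1: Gaussian comparison

The existence of interpolators is governed by the concave function

$$H(\theta)=\frac{\langle h,\theta\rangle}{\sqrt n}-F(\theta).$$

**Proposition 1.** Let $T$ be a deterministic compact set inside a centered ball of fixed radius.

(a) If $\max_TH\le-n^{-1/3}$ w.h.p., then w.h.p. $T$ contains no interpolator.

(b) If $T$ is convex and $\max_TH\ge n^{-1/3}$ w.h.p., then w.h.p. $T$ contains an interpolator.

This is a standard consequence of the Gaussian min-max theorem; see Appendix E.1.

### 4.2 Preliminary step 2: projections onto polytopes

The maximizer of $H$ over a multiple of $K$ turns out to be close to the projection of a shifted Gaussian vector. The next result applies to any such projection.

**Proposition 2 (Variance versus degrees of freedom).** Let $Q$ be the convex hull of $N$ points in a Euclidean space, and let $a,b$ be deterministic vectors. Put $P=\Pi_Q(a+h)$ and $m=\mathbb E\langle h,P\rangle$. If $m\to\infty$ and $N/m\to\infty$, then

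$$\mathbb E\|P-b\|^2\ \ge\ (1-o(1))\,\frac{m}{\log(N/m)}.$$

### 4.3 Proof sketch for the main results

**Step 1: the lower bound.** The projection $P$ lies in a random simplex with about $m$ vertices. Counting the possible simplices shows that the conditional mean of $P$ contributes $m/(2\log(N/m))$. If the conditional variance is small, the divergence theorem forces most barycentric coordinates to be close to independent exponential variables. An exponential variable has variance equal to its squared mean, and this yields a second contribution of the same size.

**Step 2: the upper bound.** Let $k=\|\Sigma\|_{\rm op}$. In the auxiliary problem, each feature is selected with probability at most about $p=nk/d$. By hypercontractivity, only about a fraction $p$ of the variance of its coefficient lies in low Hermite degrees. Correlations amplify this by at most $k$. The argument therefore works when $kp\ll1$, that is, when $k\ll\sqrt{d/n}$.

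**Step 3: the example.** We repeat most features about $k$ times, which limits their usable correlation with the noise to about $\sqrt{2\log(d/(nk))}$. We pack the remaining features near a subspace of dimension $O(n)$, where they reach correlation $\sqrt{2\log k}$. For $k\gg\sqrt{d/n}$ the classifier prefers the second family, and fitting noise in $O(n)$ dimensions costs a constant error.

**Novelty compared to [SDY22].** Proposition 1 follows their reduction. Proposition 2 and the hypercontractive estimate replace their order-statistics calculations, which require independence.

## 5 Related Work

**Related work on error bounds.** The closest results are (1) and its regression counterpart [WDY22], which Kur and Pathak [KP26] refine by geometric methods. All three concern isotropic features. Chinot et al. [CKLvdG21] allow adversarial corruptions and non-Gaussian features with independent entries. Liang and Sur [LS22] study $d\asymp n$, where the error does not vanish.

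For non-isotropic regression, [KZSS21] give sufficient conditions for consistency of minimum $\ell_1$-norm interpolation, and [CL22, SLL26] establish slow rates for spiked designs. Barzilai and Shamir [BS26] give a regression example in exponentially large dimension where this interpolator fails. To our knowledge, neither a sharp bound over all covariances nor the threshold $\sqrt{d/n}$ was known.

**Related work on proof techniques.** Gaussian comparison goes back to [Gor88, TOH15]. The identification of degrees of freedom with face dimension appears in [MW00]. Conditioning on a facet and using exponential barycentric weights is familiar from Gaussian polytopes [Fle12]. Our Lemma 4 handles a simplex of arbitrary shape under a Gaussian weight. The use of hypercontractivity for rarely selected coordinates comes from the theory of superconcentration [Tal94, Cha14]. The hypothesis of Theorem 2(ii) resembles Berman's condition for Gaussian maxima [Ber64].

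## 6 Future work

**The worst-case constant.** Our constant in Theorem 2(i) diverges as $\epsilon\to0$. Its optimal value, and the behavior at $\|\Sigma\|_{\rm op}=(d/n)^{1/2+o(1)}$, remain open.

**Noiseless labels.** Without noise, the scale of $\hat w$ diverges and Proposition 1 no longer suffices. It would be interesting to determine how the covariance affects the sharp $n^{-1/3}$ result of [SDY22].

## 7 Conclusion

Among Gaussian designs, isotropic features give the smallest possible error for the maximum $\ell_1$-margin classifier under label noise, down to the leading constant. For standardized features, the same rate survives correlations up to the scale $\|\Sigma\|_{\rm op}\approx\sqrt{d/n}$, and this exponent cannot be improved.

## References

- [Ber64] S. Berman. Limit theorems for the maximum term in stationary sequences. *Ann. Math. Statist.*, 1964.
- [BLLT20] P. Bartlett, P. Long, G. Lugosi, A. Tsigler. Benign overfitting in linear regression. *PNAS*, 2020.
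- [BS26] D. Barzilai, O. Shamir. Benign overfitting for general norms and distributions. arXiv:2609.33675.
- [Cha14] S. Chatterjee. *Superconcentration and Related Topics*. Springer, 2014.
- [CKLvdG21] G. Chinot, F. Kuchelmeister, M. Löffler, S. van de Geer. AdaBoost and robust one-bit compressed sensing. arXiv:2105.02083.
- [CL22] N. Chatterji, P. Long. Foolish crowds support benign overfitting. *JMLR*, 2022.
- [DRSY22] K. Donhauser, N. Ruggeri, S. Stojanovic, F. Yang. Fast rates for noisy interpolation require rethinking the effects of inductive bias. *ICML*, 2022.
- [Fle12] B. Fleury. Poincaré inequality in mean value for Gaussian polytopes. *Probab. Theory Related Fields*, 2012.
- [Gor88] Y. Gordon. On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. *Geometric Aspects of Functional Analysis*, 1988.
- [GS12] V. Guruswami, A. K. Sinop. Optimal column-based low-rank matrix reconstruction. *SODA*, 2012.
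- [KP26] G. Kur, R. Pathak. Minimum norm interpolation via the local theory of Banach spaces: the role of Gaussianity. arXiv:2607.07694.
- [KZSS21] F. Koehler, L. Zhou, D. Sutherland, N. Srebro. Uniform convergence of interpolators: Gaussian width, norm bounds and benign overfitting. *NeurIPS*, 2021.
- [LS22] T. Liang, P. Sur. A precise high-dimensional asymptotic theory for boosting and minimum-$\ell_1$-norm interpolated classifiers. *Ann. Statist.*, 2022.
- [MVSS20] V. Muthukumar, K. Vodrahalli, V. Subramanian, A. Sahai. Harmless interpolation of noisy data in regression. *IEEE J. Sel. Areas Inf. Theory*, 2020.
- [MW00] M. Meyer, M. Woodroofe. On the degrees of freedom in shape-restricted regression. *Ann. Statist.*, 2000.
- [Nel73] E. Nelson. The free Markoff field. *J. Funct. Anal.*, 1973.
- [Pré73] A. Prékopa. On logarithmic concave measures and functions. *Acta Sci. Math.*, 1973.
- [SDY22] S. Stojanovic, K. Donhauser, F. Yang. Tight bounds for maximum $\ell_1$-margin classifiers. arXiv:2212.03783.
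- [Sha22] O. Shamir. The implicit bias of benign overfitting. *COLT*, 2022.
- [SLL26] Y. Su, J. Li, Y. Liu. When does $\ell_2$-boosting overfit benignly? High-dimensional risk asymptotics and the $\ell_1$ implicit bias. arXiv:2605.06314.
- [Tal94] M. Talagrand. On Russo's approximate zero-one law. *Ann. Probab.*, 1994.
- [Tel13] M. Telgarsky. Margins, shrinkage, and boosting. *ICML*, 2013.
- [TOH15] C. Thrampoulidis, S. Oymak, B. Hassibi. Regularized linear regression: a precise analysis of the estimation error. *COLT*, 2015.
- [vdV98] A. van der Vaart. *Asymptotic Statistics*. Cambridge University Press, 1998.
- [WDY22] G. Wang, K. Donhauser, F. Yang. Tight bounds for minimum $\ell_1$-norm interpolation of noisy data. *AISTATS*, 2022.

## A Preliminary technical tools

### A.1 Known results

**(T1) Gaussian inequalities.** If $g$ is 1-Lipschitz, then $\operatorname{Var}g(h)\le1$ and $\mathbb P(g(h)-\mathbb Eg(h)\ge t)\le e^{-t^2/2}$ for $t>0$. If $g$ is also odd, Gaussian isoperimetry gives $\mathbb P(|g(h)|\ge t)\le\mathbb P(|Z|\ge t)$. For a Lipschitz vector field $P$, Stein's formula states $\mathbb E\langle h,P(h)\rangle=\mathbb E\operatorname{div}P(h)$.

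**(T2) Gaussian min-max theorem** ([Gor88, TOH15]; for the extra variable $\nu$, see [KZSS21] and [SDY22, Appendix D.1]). Let $G,g,h$ be independent and standard Gaussian. Let $\mathcal S,\mathcal A$ be compact and $\chi$ continuous. Set

$$\Phi=\min_{(z,\nu)\in\mathcal S}\max_{\alpha\in\mathcal A}\ \langle\alpha,Gz\rangle+\chi(z,\nu,\alpha),$$

and define $\Phi_{\rm aux}$ by replacing $\langle\alpha,Gz\rangle$ with $\|z\|\langle g,\alpha\rangle+\|\alpha\|\langle h,z\rangle$. Then $\mathbb P(\Phi<t)\le2\mathbb P(\Phi_{\rm aux}\le t)$. If both sets are convex and $\chi$ is convex-concave, then also $\mathbb P(\Phi>t)\le2\mathbb P(\Phi_{\rm aux}\ge t)$.

**(T3) Hypercontractivity** [Nel73]. Let $g=\sum_kg_k$ be the expansion of a square-integrable function of $h$ by Hermite degree, and put $\mathsf U_\gamma g=\sum_k\gamma^kg_k$ for $0<\gamma<1$. For Lipschitz $g$, we have $\mathbb E\|\nabla g\|^2=\sum_kk\,\mathbb Eg_k^2$. Nelson's inequality is $\|\mathsf U_\gamma g\|_{L^2}\le\|g\|_{L^{1+\gamma^2}}$. With Hölder's inequality it gives

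$$\mathbb E(\mathsf U_\gamma g)^2\le\mathbb P(g\ne0)^{\frac{1-\gamma^2}{1+\gamma^2}}\ \mathbb Eg^2. \tag{2}$$

**(T4) Log-concavity** [Pré73]. Marginals of log-concave densities are log-concave, as are their survival functions. Let $\beta\ge0$ have a log-concave density with value $\rho$ at $0+$. Then $t\mapsto-\log\mathbb P(\beta>t)$ is convex and vanishes at zero. It is therefore superadditive and at least $\rho t$. Integrating these two facts gives $\mathbb E\beta^2\le2(\mathbb E\beta)^2$ and $\rho\,\mathbb E\beta\le1$.

**(T5) Column selection** [GS12]. If a matrix $Y$ is within Frobenius distance $s$ of a matrix of rank $r$, then for every $r'\ge r$ there are at most $r'$ columns of $Y$ whose span $E$ satisfies $\|Y-\Pi_EY\|_F^2\le\frac{r'+1}{r'+1-r}s^2$. In particular, for $\zeta\in(0,1)$, at most $2r/\zeta$ columns give the bound $(1+\zeta)s^2$.

**(T6) Polyhedral projections.** For a polytope $Q$, the sets $\operatorname{relint}\mathcal F+N_{\mathcal F}$ partition the space, where $\mathcal F$ ranges over the nonempty faces and $N_{\mathcal F}$ is the normal cone. In the interior of such a set, the Jacobian of $\Pi_Q$ is the orthogonal projection onto the direction space of $\mathcal F$.

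### A.2 Two elementary lemmas

Both lemmas are proved in Appendix E.2.

**Lemma 1.**

(a) The function $q$ is positive and continuous. The function $F$ is positive and $C^2$ on $\mathbb R^2$, has a positive definite Hessian, is even in $\eta$, and satisfies $\partial_\eta F=\eta q/F$. Its unique minimizer is $(\bar\nu,0)$, and $F(\nu,0)\to\infty$ as $|\nu|\to\infty$.

(b) The function $\theta\mapsto F(\theta)$ is convex, with gradient $(\partial_\nu F)u+(q/F)\theta_\perp$. On a centered ball of fixed radius, its Hessian lies between $cI$ and $CI$.

(c) For $0<\nu\le\bar\nu$, we have $\dfrac{f(\nu,0)}{\nu^2q(\nu,0)}\ge\pi^2\kappa_\sigma$.

**Lemma 2.** Let $R,B>0$ and $0<c\le1/2$. Suppose that $RK$ contains

- an interpolator with $|\nu|\le B$ and $\eta\le1$,
- no interpolator with $|\nu|\le B$ and $\eta\le c$,
- no interpolator with $\nu=B$ and $\eta\le2$.

Then $\mathcal R(\hat w)\ge\pi^{-1}\arctan(c/B)$.

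## B Proof of Theorem 1

The theorem follows from a localization result that holds for every covariance.

**Proposition 3.** There are constants $B,c>0$ and deterministic $(\nu_*,\eta_*)\in[-B,B]\times[0,1]$ with the following properties.

(a) For all $t\in[0,1]$, $F(\nu_*,\eta_*)\le F(t\nu_*,\eta_*)+o(1)$.

(b) Along any subsequence with $\eta_*>1/2$, w.h.p. $\mathcal R(\hat w)\ge c$.

(c) Along any subsequence with $\eta_*\le1/2$, w.h.p. $|\hat\nu-\nu_*|+|\hat\eta-\eta_*|\le n^{-1/8}$, and
$$\eta_*^2\ge(1-o(1))\frac{f(\nu_*,\eta_*)}{q(\nu_*,\eta_*)\,L}.$$

*Proof of Theorem 1.* It suffices to show that every subsequence has a further subsequence along which the claim holds. By (b), we may assume $\eta_*\le1/2$ and $(\nu_*,\eta_*)\to(\nu_\infty,\eta_\infty)$. Since $L\le n^{1/5}$, we have $n^{-1/8}=o(L^{-1/2})$. Thus (c) gives $\hat\eta/\eta_*\to1$ and $\hat\nu\to\nu_\infty$ in probability.

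If $\eta_\infty>0$, the error is bounded away from zero. If $\eta_\infty=0$, then (a) and strict convexity force $\nu_\infty\in[0,\bar\nu]$. For each fixed $\nu'>\nu_\infty$, w.h.p. $\pi\mathcal R(\hat w)\ge\arctan(\hat\eta/\nu')$, and so

$$\pi^2L\,\mathcal R(\hat w)^2\ge(1-o(1))\frac{f(\nu_\infty,0)}{\nu'^2\,q(\nu_\infty,0)}.$$

As $\nu'\downarrow\nu_\infty$, the last ratio tends to infinity if $\nu_\infty=0$. Otherwise its limit is at least $\pi^2\kappa_\sigma$ by Lemma 1(c). ∎

### B.1 Proof of Localization Proposition 3

Choose $B>1$ such that $F(\nu,0)\ge2F(0,1)+3$ whenever $|\nu|\ge B-1$. Put $\mathcal D=\{\theta:|\nu|\le B,\ \eta\le1\}$.

The function $R\mapsto\mathbb E\max_{RK\cap\mathcal D}H$ is concave and tends to $-1$ as $R\to0$. For large $R$ it is at least $\mathbb E\|h_\perp\|/\sqrt n-F(0,1)$, which diverges because $d/n\to\infty$. We can therefore choose $R$ so that $T=RK\cap\mathcal D$ satisfies

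$$\mathbb E\max_TH=2n^{-1/3}. \tag{3}$$

**Step 1: localization.** Let $\theta(h)$ maximize $H$ over $T$. By Lemma 1(b), $H$ is strongly concave on $T$, so $\theta(h)$ is unique and $C/\sqrt n$-Lipschitz in $h$. Define

$$\nu_*=\mathbb E\,\nu(\theta(h)),\qquad\eta_*=\mathbb E\,\eta(\theta(h)),\qquad\Delta(\theta)=|\nu(\theta)-\nu_*|+|\eta(\theta)-\eta_*|.$$

By (T1),

$$\mathbb P\big(\Delta(\theta(h))\ge t\big)\le4e^{-cnt^2}. \tag{4}$$

The value $\max_TH$ is also $C/\sqrt n$-Lipschitz, so w.h.p. it lies in $[n^{-1/3},3n^{-1/3}]$. Strong concavity and (4) then give, w.h.p.,

$$H(\theta)\le3n^{-1/3}-cn^{-1/4}\le-n^{-1/3}\quad\text{for all }\theta\in T\text{ with }\Delta(\theta)\ge n^{-1/8}.$$

By Proposition 1, w.h.p. $T$ contains an interpolator, and every interpolator in $T$ has $\Delta\le n^{-1/8}$.

**Step 2: proof of (a).** Since $T$ is convex and symmetric, it contains

$$\theta_t=\tfrac{1+t}2\,\theta(h)-\tfrac{1-t}2\,\theta(-h).$$

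We have $\mathbb E\langle h,\theta_t\rangle=\mathbb E\langle h,\theta(h)\rangle$, so optimality of $\theta(h)$ gives $\mathbb EF(\theta(h))\le\mathbb EF(\theta_t)$. Up to errors of expected size $O(n^{-1/2})$, (4) gives $\nu(\theta_t)=t\nu_*$ and $\eta(\theta_t)\le\eta_*$. As $F$ increases in $\eta\ge0$, this proves (a). Taking $t=0$ also shows $|\nu_*|<B-1$.

**Step 3: proof of (b).** We apply Lemma 2 with $c=1/4$. Its first two conditions follow from Step 1. For the third, let $T'=\{\theta\in RK:\nu=B,\ \eta\le2\}$, which we may assume nonempty. The set $(T'-T')/4$ lies in $T\cap\{\nu=0\}$. Hence (3) implies

$$\frac1{2\sqrt n}\,\mathbb E\max_{\theta\in T'}\langle h,\theta\rangle\le F(0,1)+2n^{-1/3}.$$

By (T1) and the choice of $B$, w.h.p. $\max_{T'}H\le-1$. Proposition 1(a) gives the third condition.

**Step 4: proof of (c).** Now $\Delta\ge1/2$ on the boundary of $\mathcal D$. By Step 1, the convex set of interpolators in $RK$ w.h.p. meets $\mathcal D$ and avoids its boundary. It therefore lies inside $\mathcal D$, and $\Delta(\hat\theta)\le n^{-1/8}$.

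To bound $\eta_*$, write $F_*,q_*$ for the values at $(\nu_*,\eta_*)$, and set

$$\tau=q_*/F_*,\qquad\mu=\tau\nu_*-\partial_\nu F(\nu_*,\eta_*),\qquad \tilde H(\theta)=\frac{\langle h,\theta\rangle}{\sqrt n}+\mu\,\nu(\theta)-\frac\tau2\|\theta\|^2.$$

Here $\tau\asymp1$ and $|\mu|\le C$. The maximizer of $\tilde H$ over $RK$ is $\tilde\theta=\Pi_{RK}\big((\mu u+h/\sqrt n)/\tau\big)$. Lemma 1 and the identity $\partial_\eta F(\nu_*,\eta_*)=\tau\eta_*$ give $\|\nabla H-\nabla\tilde H\|\le C\Delta$ on $\mathcal D$.

On the event $\Delta(\theta(h))<1/2$, the point $\theta(h)$ is interior to $\mathcal D$, so it maximizes $H$ over all of $RK$. Adding the first-order conditions of the two problems gives

$$\|\tilde\theta-\theta(h)\|\le C\Delta(\theta(h)).$$

The inequalities $H(\tilde\theta)\le H(\theta(h))$ and $\tilde H(\theta(h))\le\tilde H(\tilde\theta)$ then give

$$|\langle h,\tilde\theta-\theta(h)\rangle|\le C\sqrt n\,\Delta(\theta(h)).$$

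The complementary event has probability at most $4e^{-cn}$. It contributes negligibly to the expectations below, because $\|\tilde\theta\|\le C(1+\|h\|)$ and $d\le\exp(n^{1/5})$. Using (3) and (4), we obtain

$$\mathbb E\langle h,\tilde\theta\rangle=\sqrt n\,(F_*+o(1)),\qquad \mathbb E\|\tilde\theta-\nu_*u\|^2\le(\eta_*+Cn^{-1/2})^2.$$

Finally, $P=\tau\sqrt n\,\tilde\theta$ is the projection of $\mu\sqrt n\,u+h$ onto a polytope with $2d$ vertices, and $m=\mathbb E\langle h,P\rangle=(1+o(1))q_*n$. Proposition 2 with $b=\tau\sqrt n\,\nu_*u$ yields

$$\tau^2n\,(\eta_*+Cn^{-1/2})^2\ge(1-o(1))\,q_*n/L.$$

Substituting $\tau=q_*/F_*$ proves (c). ∎

### B.2 Proof of Proposition 2

The first of two lemmas is the counting argument.

**Lemma 3.** Fix vectors $z_1,\dots,z_N$. Let $U\subset[N]$ be a random set and $y$ a random vector in $\operatorname{span}\{z_j:j\in U\}$, both possibly depending on $h$. If $\mathbb E|U|\le\ell$ and $N/\ell\to\infty$, then

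$$(\mathbb E\langle h,y\rangle)^2\le(2+o(1))\,\ell\log(N/\ell)\ \mathbb E\|y\|^2.$$

*Proof.* Write $h_A$ for the projection of $h$ onto $\operatorname{span}\{z_j:j\in A\}$. For $0<t<1$,

$$\mathbb E\sum_{A\subset[N]}\Big(\frac{\ell\sqrt{1-t}}N\Big)^{|A|}e^{t\|h_A\|^2/2}\le\Big(1+\frac\ell N\Big)^N\le e^\ell.$$

Keeping only the term $A=U$ and applying Jensen's inequality gives

$$\frac t2\,\mathbb E\|h_U\|^2\le\ell\Big(\log\frac N\ell+\frac12\log\frac1{1-t}+1\Big).$$

Take $t=1-1/\log(N/\ell)$ and use Cauchy–Schwarz. ∎

The second lemma says that, apart from a few directions, a Gaussian vector restricted to a simplex varies at least as much as it would with independent exponential weights.

**Lemma 4.** Let $z_1,\dots,z_k$ be affinely independent. Let $X=\sum_j\beta_jz_j$, in barycentric coordinates, have density proportional to $e^{-\|x-a\|^2/2}$ on their convex hull. Put $\bar\beta_j=\mathbb E\beta_j$ and $s^2=\mathbb E\|X-\mathbb EX\|^2$. For every $\zeta\in(0,1/2)$ there is a set $S_0\subset[k]$ with

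$$|S_0|\le40\zeta^{-3}\sqrt{k(1+s^2)},\qquad\sum_{j=1}^k\bar\beta_j^2\,\|z_j-\Pi_0z_j\|^2\le\frac{1+\zeta}{(1-\zeta)^2}\,s^2,$$

where $\Pi_0$ projects onto $\operatorname{span}\{z_j:j\in S_0\}$.

*Proof.* For $k=1$ take $S_0=\{1\}$. Assume $k\ge2$.

**Step 1: a boundary identity.** Let $j\le k-1$ and condition on $\beta_1,\dots,\beta_{j-1}$. Then $X$ has density proportional to $e^{-\|x-a\|^2/2}$ on a simplex of dimension $k-j$, whose facets are $\{\beta_i=0\}$ for $i\ge j$. Let $\bar x$ and $s_j^2$ be its conditional mean and total variance. Let $b_i$ be the conditional mean of $\beta_i$, and $\rho_i>0$ its conditional density at $0+$.

Apply the divergence theorem to $x-\bar x$ times the conditional density. The flux through the facet $\{\beta_i=0\}$ is $\rho_ib_i$, and the divergence integrates to $k-j-s_j^2$. Therefore

$$\sum_{i\ge j}(1-\rho_ib_i)=1+s_j^2.$$

Since $\mathbb Es_j^2\le s^2$, we can choose a deterministic order of the vertices, one vertex at a time, such that

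$$\varepsilon_j:=\mathbb E[1-\rho_j\beta_j]\le\frac{1+s^2}{k-j+1}\qquad(j\le k-1). \tag{5}$$

From now on, $\rho_j$ denotes the density of $\beta_j$ at $0+$ given $\beta_1,\dots,\beta_{j-1}$.

**Step 2: coupling with exponentials.** For $j\le k-1$, let $E_j$ be minus the logarithm of the conditional survival function of $\beta_j$, evaluated at $\beta_j$. Let $E_k$ be an additional independent standard exponential variable. Then $E_1,\dots,E_k$ are i.i.d. standard exponential, and each $E_j$ is independent of $\beta_1,\dots,\beta_{j-1}$.

Fix $j\le k-1$. By (T4), $0\le E_j-\rho_j\beta_j\le E_j$, and this difference has mean $\varepsilon_j$. Put

$$\Gamma=\mathbb E[\rho_j\beta_jE_j\mid\beta_1,\dots,\beta_{j-1}]\in[0,2].$$

Cauchy–Schwarz gives

$$2-\mathbb E\Gamma=\mathbb E[(E_j-\rho_j\beta_j)E_j]\le\sqrt{\varepsilon_j\,\mathbb EE_j^3}=\sqrt{6\varepsilon_j}.$$

By Fatou's lemma, $\mathbb E\rho_j$ is at most the unconditional density of $\beta_j$ at $0+$. Thus $\bar\beta_j\mathbb E\rho_j\le1$ by (T4). Using Cauchy–Schwarz again,

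$$\frac{\mathbb E[\beta_jE_j]}{\bar\beta_j}=\mathbb E\frac{\Gamma}{\bar\beta_j\rho_j}\ge(\mathbb E\sqrt\Gamma)^2\ge\frac{(\mathbb E\Gamma)^2}2\ge2\,\mathbb E\Gamma-2\ge2-5\sqrt{\varepsilon_j}.$$

Define the $k\times k$ matrix $A_{ji}=\operatorname{Cov}(\beta_j/\bar\beta_j,E_i)$. We have shown that $A_{jj}\ge1-5\sqrt{\varepsilon_j}$ for $j<k$, and $A_{kk}=0$. The variables $E_i-1$ are orthonormal, and $\operatorname{Var}(\beta_j/\bar\beta_j)\le1$ by (T4). Bessel's inequality therefore bounds the norm of each row of $A$ by one. Together with (5), this gives

$$\|A-I\|_F^2\le\sum_j(2-2A_{jj})\le10\sqrt{1+s^2}\,\sum_{i=1}^ki^{-1/2}\le20\sqrt{k(1+s^2)}.$$

**Step 3: removing the exceptional directions.** Let $Y$ have columns $\bar\beta_jz_j$. The $i$-th column of $YA$ is $\operatorname{Cov}(X,E_i)$, so Bessel's inequality gives $\|YA\|_F\le s$. By a singular value decomposition, write $A=I+A_1+A_2$ with

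$$\operatorname{rank}A_1\le20\zeta^{-2}\sqrt{k(1+s^2)},\qquad\|A_2\|_{\rm op}\le\zeta.$$

Since $Y=(YA-YA_1)(I+A_2)^{-1}$, the matrix $Y$ is within Frobenius distance $s/(1-\zeta)$ of a matrix of rank at most $\operatorname{rank}A_1$. Now apply (T5). ∎

*Proof of Proposition 2.* Translating $Q$ and $a$ leaves $m$ unchanged, so assume $b=0$. Put $\Lambda=\log(N/m)$. We may also assume $\mathbb E\|P\|^2\le m/\Lambda$, since otherwise there is nothing to prove.

Triangulate every face of $Q$ without adding vertices. Almost surely, $P$ lies in the relative interior of exactly one top-dimensional simplex of its face. Let $S$ index the vertices $z_j$ of that simplex. By (T1) and (T6), $\mathbb E|S|=m+1$.

The residual $r=a+h-P$ is normal to the face. Hence, given $S$, the vectors $P$ and $r$ are independent, and $P$ has the law in Lemma 4. Put $\bar P=\mathbb E[P\mid S]$ and $s_S^2=\mathbb E[\|P-\bar P\|^2\mid S]$. Then

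$$\mathbb E\|P\|^2=\mathbb E\|\bar P\|^2+\mathbb Es_S^2. \tag{6}$$

**The conditional mean.** Since $h=P+r-a$, conditional independence gives $\mathbb E\langle h,P-\bar P\rangle=\mathbb Es_S^2\le m/\Lambda$. Thus $\mathbb E\langle h,\bar P\rangle=(1-o(1))m$. Lemma 3 with $U=S$ yields

$$\mathbb E\|\bar P\|^2\ge(1-o(1))\frac m{2\Lambda}. \tag{7}$$

**The conditional variance.** Fix $\zeta\in(0,1/2)$, and let Lemma 4 supply $S_0\subset S$ and $\Pi_0$. By Cauchy–Schwarz,

$$\ell_0:=1+\mathbb E|S_0|\le1+40\zeta^{-3}\sqrt{(m+1)(1+m/\Lambda)}=o(m).$$

It follows that $\ell_0\log(N/\ell_0)=o(m\Lambda)$. Lemma 3 therefore gives $\mathbb E\langle h,\Pi_0\bar P\rangle=o(m)$.

Form $S_1\subset S$ by keeping each index independently with probability $\zeta$, and set

$$y=(I-\Pi_0)\sum_{j\in S_1}\bar\beta_jz_j.$$

Then $\mathbb E\langle h,y\rangle=\zeta\,\mathbb E\langle h,(I-\Pi_0)\bar P\rangle=(1-o(1))\zeta m$. The vector $y$ is spanned by the vertices indexed by $S_0\cup S_1$, and $\mathbb E|S_0\cup S_1|\le(1+o(1))\zeta m$. Lemma 3 bounds $\mathbb E\|y\|^2$ from below, and Lemma 4 bounds it from above:

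$$(1-o(1))\frac{\zeta m}{2\Lambda}\ \le\ \mathbb E\|y\|^2\ \le\ \zeta^2\,\mathbb E\|\bar P\|^2+\zeta\,\frac{1+\zeta}{(1-\zeta)^2}\,\mathbb Es_S^2.$$

Use $\mathbb E\|\bar P\|^2\le m/\Lambda$, pass to the limit, and then let $\zeta\to0$. This gives $\mathbb Es_S^2\ge(1-o(1))m/(2\Lambda)$. Combining it with (6) and (7) completes the proof. ∎

## C Proof of Theorem 2

For $\lambda>0$, define

$$\mathcal C_\lambda=\{r:\|V^\top r\|_\infty\le\lambda\},\qquad r_\lambda=\Pi_{\mathcal C_\lambda}h,\qquad P_\lambda=h-r_\lambda,\qquad D_\lambda=\|P_\lambda\|.$$

For every $\theta$,

$$\langle h,\theta\rangle\le\lambda\|\theta\|_K+D_\lambda\|\theta\|, \tag{8}$$

with equality at $\theta=P_\lambda$. We need a vector of small Euclidean norm for which the first term is nearly attained.

**Proposition 4.** Under the hypotheses of either part of Theorem 2, there are a deterministic $\lambda\le2\sqrt L$ and a random vector $\vartheta$ such that w.h.p.

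$$D_\lambda\le2\sqrt{n/L},\qquad\lambda\|\vartheta\|_K=\sqrt n,\qquad\|\vartheta\|\le\frac C{\sqrt L},\qquad\frac{\langle h,\vartheta\rangle}{\sqrt n}\ge1-\frac CL. \tag{9}$$

Under the hypotheses of part (ii), we can also ensure that, in probability,

$$\frac{LD_\lambda^2}n\to\bar q,\qquad L\|\vartheta\|^2\to\frac1{\bar q},\qquad L\Big(\frac{\langle h,\vartheta\rangle}{\sqrt n}-1\Big)\to1,\qquad\sqrt L\,\nu(\vartheta)\to0. \tag{10}$$

*Proof of Theorem 2.* Note that $\lambda\|w^*\|_1/\sqrt n=o(1/L)$, $\langle h,u\rangle/\sqrt n=o_P(1/L)$ and $n^{-1/3}=o(1/L)$. For $t>0$, put $R_t=\bar\nu\|w^*\|_1+t\sqrt n/\lambda$, so that $\bar\nu u+t\vartheta\in R_tK$.

**Part (i).** By Lemma 1, $F(\bar\nu u+e)-\bar F\asymp\|e\|^2$ for $\|e\|\le1$. Take $t=\bar F+C_1/L$ with $C_1$ large. Then (9) gives $H(\bar\nu u+t\vartheta)\ge1/L$ w.h.p. By Proposition 1(b), $R_tK$ contains an interpolator within distance one of $\bar\nu u$.

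For all $\bar\nu u+e\in R_tK$ with $\|e\|\le1$, inequality (8) gives, w.h.p.,

$$H(\bar\nu u+e)\le\frac{C_1+1}L+\frac{2\|e\|}{\sqrt L}-c\|e\|^2.$$

For large $C_2$, this is at most $-1/L$ whenever $C_2/\sqrt L\le\|e\|\le1$. Proposition 1(a) excludes interpolators from this shell. Convexity then gives $\|\hat\theta-\bar\nu u\|\le C_2/\sqrt L$ w.h.p., which proves (i).

**Part (ii).** The last bound used only (9), so it holds here too. Uniformly over $\|\theta-\bar\nu u\|\le C/\sqrt L$, Lemma 1 gives

$$F(\theta)=\bar F+\tfrac12\partial_\nu^2F(\bar\nu,0)\,(\nu-\bar\nu)^2+\frac{\bar q}{2\bar F}\,\eta^2+o(1/L).$$

Fix $\zeta\in(0,1)$ and take $t=\bar F\big(1-\frac{1-\zeta}{2L}\big)$. By (10),

$$H(\bar\nu u+t\vartheta)=\frac{\bar F}{2L}\,(\zeta+o_P(1)).$$

Hence w.h.p. $\hat\theta\in R_tK$. Applying (8) to $\theta_\perp$ gives, uniformly over $\theta\in R_tK$ with $\|\theta-\bar\nu u\|\le C_2/\sqrt L$,

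$$H(\theta)\le\frac{\bar F}{2L}\bigg[\zeta-\Big(\frac{\eta\sqrt{\bar qL}}{\bar F}-1\Big)^2+o_P(1)\bigg].$$

By Proposition 1(a), w.h.p. $|\hat\eta\sqrt{\bar qL}/\bar F-1|\le\sqrt{2\zeta}$. Since $\zeta$ is arbitrary and $\hat\nu\to\bar\nu$, part (ii) follows. ∎

### C.1 Proof of Proposition 4

Write $P_\lambda=V\beta$. The optimality conditions say that $\langle v_j,r_\lambda\rangle=\lambda\operatorname{sgn}\beta_j$ whenever $\beta_j\ne0$. Define

$$\psi(\lambda)=\mathbb ED_\lambda^2,\quad m(\lambda)=\mathbb E\|\beta\|_0,\quad p(\lambda)=\mathbb P(|Z|\ge\lambda),\quad e(\lambda)=\mathbb E(|Z|-\lambda)_+^2.$$

By (T6), the Jacobian of $P_\lambda$ is almost everywhere an orthogonal projection of rank $\|\beta\|_0$. Stein's formula gives

$$m(\lambda)=\mathbb E\|\nabla P_\lambda\|_F^2=\mathbb E\langle h,P_\lambda\rangle=\psi(\lambda)+\lambda\,\mathbb E\|\beta\|_1. \tag{11}$$

Since $\|v_j\|=1$, the function $h\mapsto\langle v_j,r_\lambda\rangle$ is odd and 1-Lipschitz. By (T1),

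$$\mathbb P(\beta_j\ne0)\le p(\lambda)\le e^{-\lambda^2/2}. \tag{12}$$

Put $\omega_\lambda=P_\lambda/D_\lambda$ when $D_\lambda>0$. Inequality (8) at $\lambda'$, together with its equality case at $\lambda$, implies

$$D_{\lambda'}\ge D_\lambda+(\lambda-\lambda')\|\omega_\lambda\|_K,\qquad\psi(\lambda')\ge\psi(\lambda)+2(\lambda-\lambda')\,\mathbb E\|\beta\|_1. \tag{13}$$

Finally, $D_\lambda=\sqrt{\psi(\lambda)}+O_P(1)$ by (T1).

#### Under the hypotheses of Theorem 2(i)

**Step 1: features are rarely selected.** The function $\psi$ decreases continuously from $d$ to $0$. Choose $\lambda$ with $\psi(\lambda)=n/L$, and abbreviate $m=m(\lambda)$. By (11) and (12), $n/L\le de^{-\lambda^2/2}$, so $\lambda\le2\sqrt L$ for large $n$.

Next, $|\langle v_j,P_\lambda\rangle|\ge(|\langle v_j,h\rangle|-\lambda)_+$. Squaring and summing over $j$ gives

$$d\,p(\lambda+1)\le d\,e(\lambda)\le\|\Sigma\|_{\rm op}\,n/L.$$

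Therefore $\lambda\to\infty$ and

$$p(\lambda)\le e^{-(1/2+\epsilon-o(1))L}. \tag{14}$$

**Step 2: the coefficients are not too large.** We claim that

$$\mathbb E\|\beta\|^2\le C(n+m)\log^2d. \tag{15}$$

For a face $\mathcal F$ of the parallelepiped $\mathcal C_\lambda$, let $g_{\mathcal F}(h)=\operatorname{dist}(h,-\mathcal F)-\operatorname{dist}(h,\mathcal F)$. This function is odd and 2-Lipschitz. There are at most $(2d)^k$ faces of codimension $k$. By (T1), with probability at least $1-d^{-10}$,

$$D_\lambda\le2\sqrt n,\qquad g_{\mathcal F}(h)\le C\sqrt{k\log d}\quad\text{for every face of every codimension }k\ge1.$$

Work on this event and let $k\le\|\beta\|_0$. Let $S$ index the $k$ largest entries of $|\beta|$. Let $\mathcal F$ be the face defined by $\langle v_j,r\rangle=\lambda\operatorname{sgn}\beta_j$ for $j\in S$. Then $\operatorname{dist}(h,\mathcal F)=D_\lambda$, while every $r'\in-\mathcal F$ satisfies

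$$\|h-r'\|^2\ge D_\lambda^2+2\sum_j\beta_j\langle v_j,r_\lambda-r'\rangle\ge D_\lambda^2+4\lambda\|\beta_S\|_1.$$

Thus $4\lambda\|\beta_S\|_1\le2D_\lambda g_{\mathcal F}+g_{\mathcal F}^2$. The $k$-th largest entry of $|\beta|$ is therefore at most $C\big(\sqrt{n\log d/k}+\log d\big)$. Summing the squares gives $\|\beta\|^2\le C(n+\|\beta\|_0)\log^2d$.

On the complementary event, use $\|\beta\|\le\|\beta\|_1\le\|h\|^2/\lambda$ and Cauchy–Schwarz. This proves (15).

**Step 3: hypercontractivity.** Suppose first that $m\le n$, and take $\gamma^2=\epsilon/2$. By (11) and (T3), the average Hermite degree of $P_\lambda$, weighted by squared $L^2$-norm, is $m/\psi(\lambda)=mL/n$. Jensen's inequality and (2) give

$$\frac nL\Big(\frac\epsilon2\Big)^{mL/n}\le\mathbb E\|\mathsf U_\gamma P_\lambda\|^2\le\|\Sigma\|_{\rm op}\sum_j\mathbb E(\mathsf U_\gamma\beta_j)^2\le\|\Sigma\|_{\rm op}\,p(\lambda)^{1-\epsilon}\,\mathbb E\|\beta\|^2.$$

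By (14), (15) and $\log\log d=o(L)$, the right side is at most $n\,e^{-(\epsilon-o(1))L}$. Hence

$$m\ge(1-o(1))\frac{\epsilon\,n}{\log(2/\epsilon)}.$$

This also holds trivially if $m>n$. By (11), $\lambda\,\mathbb E\|\beta\|_1\ge c_0n$ for a constant $c_0>0$.

**Step 4: construction of $\vartheta$.** Put $\lambda_1=\lambda\big(1-\frac8{c_0L}\big)$. By (13), $\psi(\lambda_1)\ge16n/L$. Thus w.h.p. $D_\lambda\le2\sqrt{n/L}$ and $D_{\lambda_1}\ge3\sqrt{n/L}$. The first inequality in (13), based at $\lambda_1$, now gives

$$\lambda\|\omega_{\lambda_1}\|_K\ge c_0\sqrt{nL}/8.$$

Since also $\langle h,\omega_{\lambda_1}\rangle\ge\lambda_1\|\omega_{\lambda_1}\|_K$, the vector $\vartheta=\sqrt n\,\omega_{\lambda_1}/(\lambda\|\omega_{\lambda_1}\|_K)$ satisfies (9).

#### Under the hypotheses of Theorem 2(ii)

We first show that

$$\psi(\lambda)=(1+o(1))\,d\,e(\lambda)\quad\text{whenever }\lambda^2/L\to2. \tag{16}$$

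**Upper bound.** By (13), $\psi$ is convex and $\psi'=-2\mathbb E\|\beta\|_1$ almost everywhere. Integrating (11) gives

$$\psi(\lambda)=2\lambda^2\int_\lambda^\infty m(t)\,t^{-3}\,dt.$$

By (12), $m(t)\le d\,p(t)$, with equality when $\Sigma=I$. So $\psi(\lambda)$ is at most its isotropic value $d\,e(\lambda)$.

**Lower bound.** Let $b_j$ be the soft-thresholding of $\langle v_j,h\rangle$ at level $\lambda$. By (8),

$$D_\lambda^2\ge2\langle h,Vb\rangle-2\lambda\|b\|_1-\|Vb\|^2=\|b\|^2-\sum_{i\ne j}\Sigma_{ij}b_ib_j.$$

Let $a_k$ be the coefficients of the soft-thresholding function in the orthonormal Hermite basis. They vanish for even $k$, and $\mathbb Eb_ib_j=\sum_ka_k^2\Sigma_{ij}^k$. Applying (2) with $\gamma^2=1-\delta$ gives, for $i\ne j$,

$$\Sigma_{ij}\,\mathbb Eb_ib_j\le2\Sigma_{ij}^2\sum_ka_k^2(1-\delta)^k\le2\Sigma_{ij}^2\,p(\lambda)^{\delta/2}e(\lambda).$$

Since $\sum_{i,j}\Sigma_{ij}^2\le d\|\Sigma\|_{\rm op}$ and $\|\Sigma\|_{\rm op}\,p(\lambda)^{\delta/2}\to0$, this proves (16).

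**Construction of $\vartheta$.** Choose $\lambda$ with $d\,e(\lambda)=\bar qn/L$. We have $e(\lambda)\sim4\varphi(\lambda)/\lambda^3$, where $\varphi$ is the normal density, so $\lambda^2/L\to2$. For each fixed $x\in\mathbb R$, (16) then implies

$$D_{\lambda(1-x/L)}=(e^x+o_P(1))\sqrt{\bar qn/L}.$$

Insert this into (13) with small $x$ of both signs. We obtain $\lambda\|\omega_\lambda\|_K=(1+o_P(1))\sqrt{\bar qnL}$.

Take $\vartheta=\sqrt n\,\omega_\lambda/(\lambda\|\omega_\lambda\|_K)$. The first three limits in (10) follow, using $\langle h,\omega_\lambda\rangle=\lambda\|\omega_\lambda\|_K+D_\lambda$. The fourth holds because $\langle P_\lambda,u\rangle$ is odd and 1-Lipschitz in $h$, hence $O_P(1)$, while $D_\lambda\to\infty$. These limits also imply (9). ∎

## D Proof of Theorem 3

### D.1 Construction

Let $\ell$ be a large constant integer, fixed below. Set

$$k=\lfloor(d/n)^{1/2+\epsilon}\rfloor,\qquad s=\Big\lfloor\frac{\log k}{\log(2\ell)}\Big\rfloor,\qquad J=\lceil n/s\rceil,\qquad\delta=\epsilon^2/8.$$

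All latent variables below are independent and standard normal. The first feature is a latent variable of its own. Every other feature equals $\sqrt{1-\delta}$ times a *shared part*, plus $\sqrt\delta$ times a private latent variable. There are two kinds of groups.

- **Packed groups.** There are $J$ of these. Each has $s\ell$ latent variables $Z_{a,i}$ and $(2\ell)^s\le k$ features. The shared parts are all the sums $s^{-1/2}\sum_{a=1}^s\pm Z_{a,i_a}$, over all choices of signs and of $i_1,\dots,i_s\in[\ell]$.
- **Repeated groups.** The packed groups use at most $nk=o(d)$ features. Divide the remaining features into at most $\lceil d/k\rceil$ groups of size at most $k$. Within each, every shared part equals the same latent variable.

The covariance has unit diagonal and dominates $\delta I$. It is block diagonal with blocks of size at most $k$, so $\|\Sigma\|_{\rm op}\le k$. We take $v_j$ to be the coefficient vector of feature $j$ in the latent variables. Then $u=v_1$ is orthogonal to every other $v_j$.

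### D.2 Localization

Put $t=(1+\epsilon/4)\bar F$ and $\mu_\ell=\mathbb E\max_{i\le\ell}|Z_i|$. Recall that $\mu_\ell^2/\log(2\ell)\to2$ as $\ell\to\infty$, and note that $(1-\delta)(1+2\epsilon)>1+\epsilon$. We can therefore fix $\ell$ such that, for large $n$,

$$(1-\delta)s\mu_\ell^2\ge(1+\epsilon)L,\qquad\eta_0:=\frac t{\sqrt{\log(2\ell)}}\le1,\qquad F(\bar\nu,\eta_0)\le(1+\epsilon/8)\bar F.$$

In packed group $b$, let $j(b)$ be the feature whose shared part has the largest inner product with $h$. The variables $\langle h,v_{j(b)}\rangle$ are independent, with mean $\sqrt{(1-\delta)s}\,\mu_\ell$ and variance at most one. Their average is thus at least $\sqrt L$ w.h.p.

Set $R=\bar\nu+t\sqrt{n/L}$ and

$$\theta=\bar\nu u+\frac{t\sqrt{n/L}}J\sum_{b=1}^Jv_{j(b)}\ \in\ RK.$$

The vectors $v_{j(b)}$ are orthonormal, so $\eta(\theta)^2=t^2n/(JL)\le t^2s/L\le\eta_0^2$. It follows that $H(\theta)\ge\epsilon\bar F/8-o_P(1)$. By Proposition 1(b), w.h.p. $RK$ contains an interpolator with $\nu=\bar\nu$ and $\eta\le1$.

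### D.3 Uniform lower bound

If $g$ is standard Gaussian in $\mathbb R^N$, then for all $z\in\mathbb R^N$ and $\lambda\ge0$,

$$\langle g,z\rangle\le\lambda\|z\|_1+\|(|g|-\lambda)_+\|\,\|z\|,\qquad\mathbb E\|(|g|-\lambda)_+\|^2\le Ne^{-\lambda^2/2}. \tag{17}$$

For $\theta\in RK$, split $\theta_\perp$ according to the three types of latent coordinates. The following bounds on their contributions to $\langle h,\theta\rangle$ hold w.h.p., uniformly in $\theta$.

1. The packed groups have at most $2\ell n$ shared coordinates. By Cauchy–Schwarz, they contribute at most $2\sqrt{\ell n}\,\eta$.
2. The repeated groups have at most $\lceil d/k\rceil$ shared coordinates, on which $\theta$ has $\ell_1$-norm at most $R$. By (17) with $\lambda^2=(1-2\epsilon)L$ and (T1), they contribute at most $(1-\epsilon)\sqrt L\,R+2\sqrt n\,\eta$.
3. On the private coordinates, $\theta$ has $\ell_1$-norm at most $\sqrt\delta\,R$. By (17) with $\lambda^2=2L$ and (T1), they contribute at most $\frac\epsilon2\sqrt L\,R+2\sqrt n\,\eta$.

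Now $R\sqrt{L/n}=t+o(1)$ and $(1-\epsilon/2)\,t\le(1-\epsilon/4)\bar F$. With $C=2\sqrt\ell+4$, we obtain

$$H(\theta)\le(1-\epsilon/4)\bar F+C\eta-F(\nu,\eta)+o_P(1),$$

uniformly over $\theta\in RK$ with bounded $|\nu|$.

Choose $c=\min\{1/2,\ \epsilon\bar F/(8C)\}$, and choose $B\ge\bar\nu$ with $F(B,0)\ge\bar F+2C+1$. W.h.p. the right side is below a negative constant on both $\{|\nu|\le B,\ \eta\le c\}$ and $\{\nu=B,\ \eta\le2\}$. Proposition 1(a) and Lemma 2 give $\mathcal R(\hat w)\ge\pi^{-1}\arctan(c/B)$ w.h.p. ∎

## E Technical Lemmas

### E.1 Proof of Proposition 1

The quantity

$$\Phi=\min_{\theta\in T}\ \max_{\alpha\ge0,\ \|\alpha\|\le1}\langle\alpha,\mathbf 1-\nu\mathbf M-G\theta_\perp\rangle$$

is nonnegative, and it vanishes exactly when $T$ contains an interpolator. We apply (T2) conditionally on $\mathbf M$. Put $f_n(\nu,\eta)=n^{-1}\|(\mathbf 1-\nu\mathbf M-\eta g)_+\|^2$.

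On a bounded set of parameters, the summands of $f_n$ are Lipschitz in $(\nu,\eta)$ with a square-integrable Lipschitz constant. Hence $\sup|f_n-f|=O_P(n^{-1/2})$ there [vdV98, Example 19.7]. In particular, w.h.p. $f_n>0$ throughout this set. On that event,

$$\Phi_{\rm aux}=\min_{\theta\in T}\Big(\sqrt{nf_n(\nu,\eta)}-\langle h,\theta_\perp\rangle\Big)_+=\sqrt n\,\Big(-\max_TH+O_P(n^{-1/2})\Big)_+.$$

In case (a), $\mathbb P(\Phi<1)\le2\mathbb P(\Phi_{\rm aux}\le1)\to0$. In case (b), letting $t\downarrow0$ in the convex part of (T2) gives $\mathbb P(\Phi>0)\le2\mathbb P(\Phi_{\rm aux}>0)\to0$. ∎

### E.2 Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* (a) The vector $X=(M,Z')$ has a density and puts mass in every neighborhood of zero. Thus $f$ and $q$ are positive, $q$ is continuous, and $f$ is $C^2$. With $Y=(1-\nu M-\eta Z')_+$ and $b\in\mathbb R^2\setminus\{0\}$,

$$F\cdot b^\top(\nabla^2F)\,b=\mathbb E\big[\langle b,X\rangle^2\mathbf 1_{Y>0}\big]-\frac{(\mathbb E[\langle b,X\rangle Y])^2}{\mathbb EY^2}>0.$$

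The inequality is Cauchy–Schwarz. It is strict because $X$ puts no mass on a line.

Evenness in $\eta$ follows from the symmetry of $Z'$, and Gaussian integration by parts gives $\partial_\eta f=2\eta q$. Hence $(\bar\nu,0)$ is the unique minimizer. The equation $\mathbb E[M(1-\bar\nu M)_+]=0$ forces $M$ to take both signs with positive probability. Therefore $F(\nu,0)\to\infty$ as $|\nu|\to\infty$.

(b) The gradient follows from (a). On $\operatorname{span}(u,\theta_\perp)$ the Hessian is $\nabla^2F(\nu,\eta)$, and on the orthogonal complement it is $(q/F)I$. The bounds follow by compactness and do not depend on the dimension.

(c) The density $p_M$ of $M$ is at most $2\varphi$. For almost every $t>0$,

$$t\,p_M(t)\le2t\varphi(t)\le\mathbb P(|Z|<t)\le\mathbb P(M<t).$$

So $\mathbb P(M<t)/t$ is nonincreasing in $t$. Taking $t=1/\nu$ shows that $\nu q(\nu,0)$, and hence $\nu^2q(\nu,0)$, is nondecreasing in $\nu>0$. Since $f(\nu,0)\ge\bar F^2$, the claim follows. ∎

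*Proof of Lemma 2.* Let $\theta_0$ be the interpolator in the first condition. Its existence implies $\hat\theta\in RK$. Suppose that $\hat\eta<c\hat\nu/B$. The second condition then forces $\hat\nu>B$.

Choose $t\in[0,1]$ such that $(1-t)\theta_0+t\hat\theta$ has $\nu=B$. Since $|\nu(\theta_0)|\le B$, we have $t\hat\nu\le2B$. This point is therefore an interpolator in $RK$ with $\eta\le1+t\hat\eta\le1+2c\le2$, which contradicts the third condition. Hence $\hat\eta\ge c\hat\nu/B$, and the bound on $\mathcal R(\hat w)$ follows. ∎
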